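\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{Range}
\newcommand\R{\mathbf{R}}
\newcommand\bz{\mathbf{0}}
\newcommand\va{\mathbf{a}}
\newcommand\vb{\mathbf{b}}
\newcommand\vd{\mathbf{d}}
\newcommand\ve{\mathbf{e}}
\newcommand\vs{\mathbf{s}}
\newcommand\vv{\mathbf{v}}
\newcommand\vy{\mathbf{y}}
\newcommand\vz{\mathbf{z}}
\title{A short proof that exact nonnegative matrix factorization is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Vavasis proved that it is NP-hard to decide whether a nonnegative matrix of
rank $k$ has a nonnegative factorization of inner dimension $k$. We give a
short proof by a direct reduction from 3-SAT, in which the satisfying
assignment is read from a single rank-one term of the factorization. The
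matrices produced have all their entries in $\{0,1,2\}$. Rescaling their
columns gives the geometric form of the theorem, the strong NP-hardness of
the intermediate simplex problem.
\end{abstract}

\section{Exact nonnegative matrix factorization}

Nonnegative matrix factorization (NMF) describes a collection of data vectors
as additive mixtures of a few common parts. It became popular through the work
of Lee and Seung \cite{LeeSeung} on images and text; the book of Gillis
\cite{Gillis} covers its applications and algorithms. Given a matrix $A\ge 0$
and an integer $k$, one seeks $W\ge 0$ with $k$ columns and $H\ge 0$ with $k$
rows such that $WH$ is close to $A$. (All inequalities between matrices or
vectors are entrywise.)

The methods used in practice are heuristic. Vavasis \cite{Vavasis} gave a
reason for this by showing that even the following special case is strongly
NP-hard.

\vspace{0.1in}
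\underline{\bf EXACT NMF:} Given a nonnegative rational $m\times n$ matrix $A$
of rank $k\ge1$, decide whether $A=WH$ for some nonnegative
$W\in\R^{m\times k}$ and $H\in\R^{k\times n}$.

\vspace{0.1in}
Our purpose is to give a simple proof of his theorem. The theorem implies that
minimizing $\|A-WH\|$ is NP-hard in any norm, because an optimal pair has
error zero precisely on the yes-instances. It also implies that it is NP-hard
to compute the nonnegative rank \cite{CohenRothblum}, the least inner
dimension of an exact nonnegative factorization.

The proof in \cite{Vavasis} passes through two auxiliary matrix problems to a
geometric one, INTERMEDIATE SIMPLEX. There each boolean variable is encoded by
a planar gadget with exactly two solutions, and the argument has to account
for every vertex of an arbitrary solution simplex. Arora, Ge, Kannan and
Moitra \cite{AGKM} use the same geometric problem, with further gadgets, to
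exclude running time $(mn)^{o(k)}$ under the exponential time hypothesis. We
do not reprove that bound. These two reductions are the closest earlier work.

Other hardness proofs concern more general problems. Shitov \cite{ShitovEasy}
gave a short proof for nonnegative rank, which he traces back to Jiang and
Ravikumar \cite{JR}, and he later showed that this problem is complete for the
existential theory of the reals \cite{ShitovUniv}. In those reductions the
inner dimension is not required to equal $\rank(A)$, so they do not yield the
theorem on EXACT NMF; the distinction is pointed out in \cite{ShitovUniv}.
The recent hardness result for best approximation with $k=2$ (see
\cite{Vandaele}) does not yield it either.

The proof below does not classify the solutions. We arrange for the rows of
$A$ to satisfy one linear relation per clause, and the columns one per
variable. Since $k=\rank(A)$, every rank-one term of a factorization satisfies
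the same relations. Together with the zeros of $A$, they force any term that
contributes to the top left entry to exhibit a satisfying assignment.

Several ingredients are borrowed. The fact that the factors inherit the
relations is standard, and is the first step of \cite{Vavasis}. The same
inheritance property is studied in quantum foundations under the name of
noncontextuality \cite{Spekkens,YS}. Reading a combinatorial object from the
support of a rank-one term is a familiar device
\cite{Yannakakis,ShitovEasy}. Our relation for a variable equates two sums of
two columns, as in the $4\times4$ matrix of Thomas \cite{Thomas} on which
Shitov's gadget is built. What we contribute is the matrix of
Section~\ref{sec:hard} and its analysis. That section contains the whole proof
for EXACT NMF, and Section~\ref{sec:simplex} derives the result for
INTERMEDIATE SIMPLEX. The only result we assume is the NP-hardness of 3-SAT.

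\section{EXACT NMF is NP-hard}
\label{sec:hard}

We begin with the inheritance property.

\begin{lemma}
\label{lem:inherit}
Suppose that $A=WH$, where $W$ has $k=\rank(A)$ columns. Then these columns
form a basis of $\range(A)$, and $A\vy=\bz$ implies $H\vy=\bz$.
\end{lemma}

\begin{proof}
The span of the $k$ columns of $W$ contains the $k$-dimensional space
$\range(A)$, so they are a basis of it. In particular they are independent,
and $WH\vy=\bz$ implies $H\vy=\bz$.
\end{proof}

We reduce from 3-SAT \cite{GJ}. Take a formula with $p\ge1$ variables and $q$
clauses, each clause being a set of three literals on three different
variables. Let $L$ be the set of all $2p$ literals, and write $\bar\ell$ for
the complement of $\ell\in L$. The unit vectors of $\R^L$ are denoted by
$\ve_\ell$ and their sum by $\ve$. Put $k=2p+1$.

The matrix $A$ will have a top row labeled $*$, a row for each literal, and a
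row for each clause. For $t\in\R$ and $\vz\in\R^L$, let $f(t,\vz)$ be the
column vector with entries
\[
t\ \mbox{ in row $*$},\qquad
z_\ell\ \mbox{ in row $\ell$},\qquad
\Bigl(\sum_{\ell\in c}z_\ell\Bigr)-t\ \mbox{ in the row of clause $c$}.
\]
The map $f$ is linear and injective, so its range $V$ has dimension $k$. For
$\ell\in L$ and $X\subseteq L$, define
\begin{equation}
\vd_\ell=f(0,\ve_\ell),\qquad
\va_X=f(1,\ve)-\sum_{\ell\in X}\vd_\ell .
\label{eq:def}
\end{equation}
Explicitly, the entries of $\va_X$ are
\begin{equation}
1\ \mbox{ in row $*$},\qquad
1-|\{\ell\}\cap X|\ \mbox{ in row $\ell$},\qquad
2-|c\cap X|\ \mbox{ in row $c$}.
\label{eq:entries}
\end{equation}
{\em Let $A$ be the matrix whose columns are the vectors $\va_X$ for which $X$
is the empty set, a single literal $\{\ell\}$, or a complementary pair
$\{\ell,\bar\ell\}$.} We label each column by its set $X$.

This matrix has size $(1+2p+q)\times(1+3p)$ and can be written down in
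polynomial time. By \eqref{eq:entries}, its entries lie in $\{0,1,2\}$. Its
columns lie in $V$, and they span $V$ because $f(1,\ve)=\va_\emptyset$ and
$f(0,\ve_\ell)=\va_\emptyset-\va_{\{\ell\}}$. So $A$ is an instance of EXACT
NMF, with $\range(A)=V$ and rank $k$.

\begin{theorem}
\label{thm:main}
The formula is satisfiable if and only if $A$ is a yes-instance of EXACT NMF.
Hence EXACT NMF is strongly NP-hard, and is NP-hard even for matrices with
entries in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
Suppose that $A=WH$ with nonnegative factors of inner dimension $k$. Since
$A(*,\emptyset)=1$, there is an index $r$ with $W(*,r)>0$ and
$H(r,\emptyset)>0$. By Lemma~\ref{lem:inherit}, column $r$ of $W$ has the form
$f(t,\vz)$, where $t=W(*,r)>0$. Let
\[
U=\{\ell\in L: z_\ell>0\}.
\]
As $f(t,\vz)\ge\bz$, every clause $c$ has $\sum_{\ell\in c}z_\ell\ge t>0$.
Thus $U$ meets every clause.

For $\ell\in U$ we have $H(r,\{\ell\})=0$, because
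$0\le z_\ell H(r,\{\ell\})\le A(\ell,\{\ell\})=0$. On the other hand,
\eqref{eq:def} gives
$\va_{\{\ell\}}+\va_{\{\bar\ell\}}=\va_\emptyset+\va_{\{\ell,\bar\ell\}}$
for every $\ell\in L$, and so, by the lemma,
\[
H(r,\{\ell\})+H(r,\{\bar\ell\})=H(r,\emptyset)+H(r,\{\ell,\bar\ell\})>0 .
\]
Hence $U$ never contains both $\ell$ and $\bar\ell$. We can therefore make all
the literals in $U$ true, and this satisfies the formula.

For the converse, let $F$ be the set of the $p$ literals that are false under
a satisfying assignment. Take as the columns of $W$ the $1+2p=k$ vectors
\[
\va_F,\qquad \vd_\ell\quad(\ell\in F),\qquad
\va_{\{\ell,\bar\ell\}}\quad(\ell\in F).
\]
The first is nonnegative by \eqref{eq:entries}, since no clause has more than
two false literals. The $\vd_\ell$ are $0/1$ vectors, and the remaining $p$
vectors are exactly the columns of $A$ labeled by pairs. By \eqref{eq:def},
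the other columns of $A$ are
\begin{align*}
\va_X&=\va_F+\sum_{\ell\in F\setminus X}\vd_\ell
 &&\mbox{if $X$ is empty or a single false literal},\\
\va_{\{\ell\}}&=\va_{\{\ell,\bar\ell\}}+\vd_{\bar\ell}
 &&\mbox{if $\ell$ is true}.
\end{align*}
So every column of $A$ is a sum of columns of $W$, that is, $A=WH$ for a $0/1$
matrix $H$.
\end{proof}

The first half of the proof allows arbitrary real factors, while the second
half produces integer ones. The problem therefore stays NP-hard when $W$ and
$H$ are required to be rational or integral.

\section{Passage to Intermediate Simplex}
\label{sec:simplex}

Vavasis states his reduction in terms of the following problem.

\vspace{0.1in}
\underline{\bf INTERMEDIATE SIMPLEX:} The data are a polyhedron
$P=\{\vz\in\R^{k-1}:B\vz\ge\vb\}$ with $\rank[B,\vb]=k$, and a finite set
$S\subset P$ whose affine hull is $\R^{k-1}$. Decide whether some
$(k-1)$-simplex $T$ satisfies $S\subset T\subset P$.

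\vspace{0.1in}
Its hardness follows from Theorem~\ref{thm:main} by the usual step of scaling
vectors onto a hyperplane (compare \cite{CohenRothblum,Vavasis}). We keep the
notation of Section~\ref{sec:hard} and identify $\R^L$ with $\R^{k-1}$. Define
a linear functional $\sigma$ on $V$ by $\sigma(f(t,\vz))=t+\ve^T\vz$. It is
positive on every nonzero nonnegative vector of $V$, and
$\sigma(\va_X)=k-|X|$. With $N=k(k-1)(k-2)$, the map
\[
g(\vz)=f(N-\ve^T\vz,\ \vz)
\]
is an affine bijection from $\R^L$ onto the hyperplane $\sigma=N$ of $V$.
Let $P=\{\vz:g(\vz)\ge\bz\}$, and let $S$ consist of the points
\[
\vs_X=\frac{N}{k-|X|}\sum_{\ell\notin X}\ve_\ell ,
\]
one for each column label $X$ of $A$. Then $g(\vs_X)=N\va_X/(k-|X|)$.

This is a valid instance. The inequalities of $P$ include $\vz\ge\bz$ and
$-\ve^T\vz\ge-N$, which already give $\rank[B,\vb]=k$. The vectors $g(\vs_X)$
are nonnegative, so $S\subset P$. Some $k$ of them are linearly independent,
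so some $k$ points of $S$ are affinely independent. All the data are integers
of absolute value at most $N=O(p^3)$.

\begin{theorem}
The pair $(P,S)$ is a yes-instance of INTERMEDIATE SIMPLEX if and only if $A$
is a yes-instance of EXACT NMF. Hence INTERMEDIATE SIMPLEX is strongly
NP-hard.
\end{theorem}

\begin{proof}
Let $\vv_1,\ldots,\vv_k$ be the vertices of a simplex between $S$ and $P$.
Then $W=[g(\vv_1),\ldots,g(\vv_k)]$ is nonnegative, and each $g(\vs_X)$ is a
convex combination of its columns. Since $\va_X$ is a positive multiple of
$g(\vs_X)$, we get $A=WH$ with $H\ge0$.

Conversely, let $A=WH$ with nonnegative factors of inner dimension $k$. By
Lemma~\ref{lem:inherit}, the columns of $W$ form a basis of $V$. Multiply each
by the positive scalar that makes $\sigma$ equal to $N$ on it. They then have
the form $g(\vv_1),\ldots,g(\vv_k)$ for affinely independent points
$\vv_1,\ldots,\vv_k$ of $P$. Each $g(\vs_X)$ can be written as
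$\sum_r\lambda_rg(\vv_r)$ with all $\lambda_r\ge0$. Applying $\sigma$ gives
$\sum_r\lambda_r=1$, and the literal rows give $\vs_X=\sum_r\lambda_r\vv_r$.
Thus the simplex with vertices $\vv_1,\ldots,\vv_k$ contains $S$, and it lies
in $P$ by convexity.
\end{proof}

\end{document}
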